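\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}

\title{Loss of Derivatives in Policy Optimization\\ over General State and Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ju and Lan extended policy mirror descent (PMD) and policy dual averaging (PDA) to continuous state and action spaces without parameterizing the policy. Their guarantees require the action-value functions of the iterates to be convex, or weakly convex, in the action. We determine when this requirement follows from a good initialization in the scalar linear-quadratic regulator. No finite amount of smoothness suffices. For every stepsize sequence and every $r$, there are initial policies arbitrarily $C^r$-close to the optimal one whose $r$-th iterate is discontinuous, even with exact evaluation. We then locate the critical smoothness. Suppose the $n$-th derivative of the initial error is at most $\delta p^{n^2/2}$, and let $p^*=(1+\eta)/|\rho|$, where $\eta$ is the limiting stepsize and $\rho$ is the optimal closed-loop multiplier. If $p<p^*$ and $\delta$ is small, all iterates of both methods are smooth and have strongly convex action-value functions. If $p>p^*$, both methods can break down however small $\delta$ is. Finally, we give a planar regulator in which PMD stalls at a suboptimal policy from some initial policy in every $C^\infty$ neighborhood of the optimum. In the same example, no finite-dimensional feature space approximates the resulting action-value functions uniformly over such a neighborhood.
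\end{abstract}

\section{Introduction}

Policy optimization methods for Markov decision processes (MDPs) alternate between evaluating a policy and improving it. With finitely many states and actions, the improvement is carried out state by state, and policy mirror descent (PMD) converges linearly~\cite{Lan}. With continuous states and actions, one usually optimizes over a parametric family of policies instead. For the linear-quadratic regulator (LQR), both policy iteration and policy gradient converge within the family of linear policies~\cite{Hewer,Fazel}.

Ju and Lan~\cite{JuLan} showed how to dispense with the parametric family. In their versions of PMD and policy dual averaging (PDA), the action at each state solves an optimization problem built from the action-value function $Q^{\pi_k}$. They prove linear convergence when $Q^\pi(s,\cdot)$, including the regularizer, is convex. They prove a form of stationarity when it is weakly convex with a modulus independent of $\pi$. Their analysis of policy evaluation relies on the continuity of $\pi_k$ and $Q^{\pi_k}$. A curvature condition also underlies the subsequent analysis of PDA with an actor network~\cite{Gao}.

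Under deterministic dynamics these conditions cannot be expected for all measurable policies. However, the proofs use them only along the iterates. This suggests a local improvement of the results in~\cite{JuLan}. Suppose that the problem is smooth, that $Q^{\pi^*}(s,\cdot)$ is strongly convex, and that $\pi_0$ is smooth and close to $\pi^*$. Do the curvature conditions then hold along the iterates, and do the methods converge?

Existing regularity results do not answer this question. The value function of a fixed Lipschitz policy is Lipschitz when the closed loop expands slowly enough relative to the discount factor~\cite{RL}. This gives no control over the next policy. Value functions can be very irregular under expanding or chaotic dynamics~\cite{Dong,Wang}, but near the optimum of a stable regulator the dynamics contract. Entropy-regularized randomized policies have a separate stability theory on general spaces~\cite{Zorba}. The closest observation we know is that of Tang, Tran and Zhang~\cite{TTZ}. They note that policy iteration for continuous-time deterministic control need not be well posed, since the update uses the gradient of a possibly nonsmooth value function, and they add numerical viscosity. We know of no earlier result that identifies the smoothness needed by such an iteration.

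Our first contribution is a sharp answer for the scalar LQR with optimal closed-loop multiplier $\rho$, where $0<|\rho|<1$. We measure the initial error by
\[
\|\pi_0-\pi^*\|_{(p)}=\sup_{n\ge0}\,p^{-n^2/2}\|(\pi_0-\pi^*)^{(n)}\|_\infty,\qquad p>1 .
\]
For both PMD and PDA there is a phase transition at
\[
p^*=\frac{1+\eta}{|\rho|},
\]
where $\eta$ is the limit of the normalized stepsizes (Corollary~\ref{cor:threshold}). Below $p^*$, the curvature condition of~\cite{JuLan} holds along all iterates started in a small ball around $\pi^*$, uniformly in the noise. Above $p^*$, every ball contains a policy from which, under zero or sufficiently small noise, the curvature becomes arbitrarily negative and an iterate becomes discontinuous. For arbitrary stepsizes, the same breakdown occurs in every $C^r$ neighborhood of $\pi^*$ (Theorem~\ref{thm:neg}).

Our second contribution shows that convergence itself can fail. We consider the planar regulator with next state $s'=a$ and cost $|a|^2/2$. For small nonincreasing stepsizes, every $C^\infty$ neighborhood of $\pi^*$ contains an initial policy from which the optimality gap of PMD is eventually a positive constant (Theorem~\ref{thm:trap}). The action-value functions reached from such a neighborhood also admit no uniform approximation by a finite-dimensional space or a kernel ball (Corollary~\ref{cor:eval}).

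The cause is a loss of derivatives. Policy improvement differentiates the value function, and policy evaluation does not recover the derivative. A wave of frequency $\xi$ in $\pi_0$ is multiplied by roughly $\xi/(p^*)^k$ at iteration $k$. Its total amplification is about $\exp(\log^2\xi/(2\log p^*))$, which exceeds every power of $\xi$.

Several ideas behind the proofs are classical. Policy iteration is a Newton method~\cite{PB}, and loss of derivatives in Newton methods is the subject of Nash--Moser theory~\cite{Hamilton}. Testing stability with small high-frequency data goes back to Hadamard~\cite{Hadamard}. Growth of the form $\exp(c\log^2\xi)$ is characteristic of the pantograph equation~\cite{KM}, and weights $p^{n^2/2}$ define the $q$-Gevrey classes used for $q$-difference equations~\cite{Ramis}. Our upper bound uses Cauchy's method of majorants.

Section~\ref{sec:problem} describes the model and puts the two methods in a common form. Section~\ref{sec:critical} establishes the critical smoothness, and Section~\ref{sec:planar} treats the planar regulator. Section~\ref{sec:conclusion} lists what remains open.

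\subsection{Notation and Terminology}
We write $\|\cdot\|$ for the supremum norm and $C_b^\infty$ for the smooth functions whose derivatives of all orders $n\ge0$ are bounded. The norm $\|\cdot\|_{C^r}$ is the largest supremum norm of a derivative of order at most $r$. For functions of one variable, $[\phi]_n:=\|\phi^{(n)}\|/n!$. The discount factor is $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$.

\section{Problem of Interest}\label{sec:problem}

\subsection{The Regulator}
Consider the MDP with $\mathcal S=\mathcal A=\R$ and
\begin{equation}\label{eq:model}
s'=\rho s+a+w,\qquad \text{cost }\tfrac12a^2,\qquad b:=|\rho|\in(0,1).
\end{equation}
The noise $w$ is independent across time and may be zero. The optimal policy is $\pi^*=0$, and its value is zero. Let $\cN\phi(x):=\E\phi(x+w)$. For a bounded policy $\pi$ with closed-loop map $g^\pi(s):=\rho s+\pi(s)$, we have
\begin{equation}\label{eq:bellman}
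V^\pi=\tfrac12\pi^2+U^\pi\circ g^\pi,\qquad Q^\pi(s,a)=\tfrac12a^2+U^\pi(\rho s+a),\qquad U^\pi:=\gamma\cN V^\pi .
\end{equation}

Model \eqref{eq:model} is the normal form of every discounted scalar LQR with centered finite-variance noise, nonzero input gain and optimal closed-loop multiplier $\rho$. Indeed, completing the square gives $Q^{\pi^*}(s,a)-V^{\pi^*}(s)=\frac\mu2(a-\pi^*(s))^2$ for some $\mu>0$. After a change of units, the deviation $\pi-\pi^*$ and the excess value $V^\pi-V^{\pi^*}$ satisfy \eqref{eq:bellman}. The updates below are unchanged, except that $\eta_k$ in PMD and $\beta_k$ in PDA are multiplied by $\mu$.

\subsection{Policy Mirror Descent and Policy Dual Averaging}
With the Euclidean distance and exact evaluation, the methods of~\cite{JuLan} are
\begin{align*}
\text{PMD:}\quad \pi_{k+1}(s)&\in\argmin_a\Big\{Q^{\pi_k}(s,a)+\tfrac1{2\eta_k}|a-\pi_k(s)|^2\Big\},\\
\text{PDA:}\quad \pi_{k+1}(s)&\in\argmin_a\Big\{\textstyle\sum_{t\le k}\beta_tQ^{\pi_t}(s,a)+\tfrac\lambda2|a-\pi_0(s)|^2\Big\}.
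\end{align*}
All parameters are positive and fixed in advance, and we keep $\lambda$ constant. For PDA we define the stepsize $\eta_k:=\beta_k/(\lambda+\sum_{t<k}\beta_t)$. For both methods, set
\[
\theta_k:=\frac1{1+\eta_k},\qquad\kappa_k:=1-\theta_k,\qquad\tau_k:=\prod_{t<k}\theta_t ,
\]
and write $V_k,U_k,g_k$ for $V^{\pi_k},U^{\pi_k},g^{\pi_k}$. Completing the square turns both updates into
\begin{equation}\label{eq:common}
\pi_{k+1}(s)\in\argmin_a\big\{\tfrac12(a-z_k(s))^2+Y_k(\rho s+a)\big\},
\end{equation}
where
\begin{equation}\label{eq:zY}
\text{PMD: } z_k=\theta_k\pi_k,\ \ Y_k=\kappa_kU_k;\qquad
\text{PDA: } z_k=\tau_{k+1}\pi_0,\ \ Y_k=\sum_{t\le k}\frac{\tau_{k+1}}{\tau_{t+1}}\kappa_tU_t .
\end{equation}
Note that $\kappa_t/\tau_{t+1}=\eta_t/\tau_t=1/\tau_{t+1}-1/\tau_t$. Hence the weights in $Y_k$ sum to less than one. A constant initial policy $d$ gives $\pi_k=\tau_kd$.

We estimate $V_k$ and $\pi_{k+1}$ as fixed points of the operators
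\[
\cB_k\phi:=\tfrac12\pi_k^2+\gamma(\cN\phi)\circ g_k,\qquad \cT_k\phi:=z_k-Y_k'\circ g^\phi .
\]

\begin{lemma}\label{lem:fixed}
a) If $\pi_k\in C_b^\infty$ and $\|g_k'\|\le1$, then $V_k\in C_b^\infty$.

b) If $z_k,Y_k\in C_b^\infty$ and $\|Y_k''\|\le1/2$, then $\pi_{k+1}$ is unique, lies in $C_b^\infty$, and is the fixed point of $\cT_k$.

c) In these cases, any nonempty set of the form $\{\phi\in C_b^\infty:\|(\phi-c)^{(j)}\|\le u_j\ \forall j\ge0\}$, with $c\in\R$ and $u_j\in[0,\infty]$, that is invariant under $\cB_k$ (respectively $\cT_k$) contains $V_k$ (respectively $\pi_{k+1}$).
\end{lemma}

\begin{proof}
The functions $\phi_i=\cB_k^i0$ converge uniformly to $V_k$. By the chain rule, $\|\phi_{i+1}^{(j)}\|\le\gamma\|\phi_i^{(j)}\|+C_j$, where $C_j$ depends only on $\pi_k$ and on bounds for the lower derivatives of $\phi_i$. Induction on $j$ bounds every derivative uniformly in $i$, and the Arzel\`a--Ascoli theorem gives a). In b), the subproblem is strongly convex and its optimality condition is $\pi_{k+1}=\cT_k\pi_{k+1}$. The implicit function theorem applies because $1+Y_k''\ge1/2$. For c), both operators are contractions in the supremum norm, and bounds on derivatives pass to smooth uniform limits.
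\end{proof}

\section{The Critical Smoothness}\label{sec:critical}
All results in this section hold for both PMD and PDA.

\subsection{Convergence below the Threshold}
Throughout this subsection we fix $p>1$ and assume that, for some $\vartheta\in(0,1]$,
\begin{equation}\label{eq:sub}
pb\vartheta<1\qquad\text{and}\qquad\Sigma:=\sum_{k\ge0}\eta_k\tau_k\vartheta^{-k}<\infty .
\end{equation}
Choose $b<b_1<b_2<1$ with $pb_2\vartheta<1$. We use a norm that weakens from one iteration to the next:
\[
\|\phi\|_k:=\sup_{n\ge0}\frac{[\phi]_n}{m_{k,n}},\qquad
m_{k,n}:=\max_{0\le i\le k}\ (b_2\vartheta)^{i(i-1)/2}\,b_2^{ni}\,p^{(n+i)^2/2}.
\]
The index $i$ counts the derivatives lost so far. Clearly $\|\phi\|_{k+1}\le\|\phi\|_k\le\|\phi\|_{(p)}$. Since $pb_2\vartheta<1$, there is a constant $L$ with $m_{k,n}\le L$ for all $k$ and all $n\le2$. We also have
\begin{align}
\vartheta^kb_2^n\,m_{k,n+1}&\le m_{k+1,n},\label{eq:shift}\\
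m_{k,c+i}\,m_{k,c+j}&\le p^{-ij}\,m_{k,c}\,m_{k,c+i+j}\qquad(c,i,j\ge0).\label{eq:logconv}
\end{align}
For \eqref{eq:shift}, multiplying the $i$-th term of $m_{k,n+1}$ by $\vartheta^ib_2^n$ gives the $(i+1)$-st term of $m_{k+1,n}$. For \eqref{eq:logconv}, the sequence $n\mapsto m_{k,n}p^{-n^2/2}$ is a maximum of geometric sequences and is therefore log-convex.

\begin{lemma}\label{lem:calculus}
There are positive constants $C_0,C_1,\epsilon_0$, independent of $k$, such that whenever $\|\pi\|_k\le\epsilon_0$,
\[
\|\pi^2\|_k\le C_0\|\pi\|_k^2,\qquad
\|\phi\circ g^\pi\|_k\le\|\phi\|_k,\qquad
\|\phi'\circ g^\pi\|_k\le C_1\vartheta^{-t}\|\phi\|_t\quad(t<k).
\]
\end{lemma}

\begin{proof}
Write $m_n=m_{k,n}$, $g=g^\pi$ and $C_0=2Lp/(p-1)$. Since $\sum_{i=0}^np^{-i(n-i)}\le2p/(p-1)$, the first claim follows from Leibniz's rule and \eqref{eq:logconv} with $c=0$.

Let $\ll$ denote coefficientwise inequality of formal power series, and let $F(x)=\sum_{j\ge0}m_{j+1}x^j$. By \eqref{eq:logconv} with $c=1$, we have $F^2\ll C_0F$. Choose $\epsilon_0$ so that $b+C_0\epsilon_0\le b_1$ and $b_1+\epsilon_0L/(1-b_1)^2\le1$. The binomial theorem gives
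\[
(b+\epsilon_0F)^\ell\ll b^\ell+\frac{(b+C_0\epsilon_0)^\ell-b^\ell}{C_0}F\ll b^\ell+\epsilon_0\ell b_1^{\ell-1}F .
\]
Moreover, $\sum_{i\ge1}[g]_ix^i\ll x(b+\epsilon_0F)$ and $[g]_1\le b_1$. Composing Taylor series, we obtain
\begin{equation}\label{eq:comp}
[\phi\circ g]_n\le b_1^n[\phi]_n+\epsilon_0\sum_{\ell=1}^{n-1}\ell b_1^{\ell-1}[\phi]_\ell\,m_{n-\ell+1}\qquad(n\ge0).
\end{equation}
By \eqref{eq:logconv} with $c=1$, $m_\ell m_{n-\ell+1}\le Lm_n$. The second claim follows from the choice of $\epsilon_0$.

For the third claim, apply \eqref{eq:comp} to $\phi'$ and use $[\phi']_\ell\le(\ell+1)m_{t,\ell+1}\|\phi\|_t$. By \eqref{eq:logconv} with $c=2$, we have $m_{t,\ell+1}m_{n-\ell+1}\le Lm_n$ for $1\le\ell<n$. By \eqref{eq:shift}, $m_{t,n+1}\le\vartheta^{-t}b_2^{-n}m_n$. Hence
\[
[\phi'\circ g]_n\le\Big((n+1)(b_1/b_2)^n\vartheta^{-t}+\frac{2\epsilon_0L}{(1-b_1)^3}\Big)m_n\|\phi\|_t .\qedhere
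\]
\end{proof}

The next result derives the curvature condition of~\cite{JuLan} from a condition on $\pi_0$ alone.

\begin{theorem}\label{thm:pos}
Suppose that \eqref{eq:sub} holds. There are $\delta_0,C>0$, independent of the noise distribution, with the following property. If $\delta:=\|\pi_0\|_{(p)}\le\delta_0$, then every iterate is unique and smooth, and
\[
\partial_a^2Q^{\pi_k}(s,a)\ge\tfrac12\quad\text{for all }s,a,\qquad \|V^{\pi_k}-V^{\pi^*}\|\le C\delta^2\tau_k^2 .
\]
\end{theorem}

\begin{proof}
We show by induction that $\|\pi_k\|_k\le2\delta\tau_k$. Suppose that this holds up to $k$, and take $2\delta_0\le\epsilon_0$. The operator $\cN$ does not increase any of our norms. By Lemma~\ref{lem:calculus}, $\|\cB_t\phi\|_t\le2C_0\delta^2\tau_t^2+\gamma\|\phi\|_t$ for $t\le k$. Lemma~\ref{lem:fixed} then gives
\begin{equation}\label{eq:Vbound}
\|U_t\|_t\le\|V_t\|_t\le2C_0H\delta^2\tau_t^2 .
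\end{equation}
Since $m_{t,2}\le L$, a small $\delta_0$ ensures $\|U_t''\|\le1/2$, and hence $\|Y_k''\|\le1/2$.

Using \eqref{eq:zY}, and for PMD also the optimality conditions of the earlier steps, we have
\[
\cT_k\phi=\tau_{k+1}\Big(\pi_0-\sum_{t\le k}\frac{\eta_t}{\tau_t}\,U_t'\circ\hat g_t\Big).
\]
Here $\hat g_t=g_{t+1}$ for PMD with $t<k$, and $\hat g_t=g^\phi$ otherwise. If $\|\phi\|_{k+1}\le2\delta\tau_{k+1}$, the third inequality of Lemma~\ref{lem:calculus} applies to every term. Thus, for small $\delta_0$,
\[
\|\cT_k\phi\|_{k+1}\le\tau_{k+1}\big(\delta+2C_0C_1H\Sigma\,\delta^2\big)\le2\delta\tau_{k+1}.
\]
Lemma~\ref{lem:fixed} completes the induction. The conclusions follow from \eqref{eq:Vbound} and $\partial_a^2Q^{\pi_k}=1+U_k''$.
\end{proof}

\subsection{Breakdown above the Threshold}
For the lower bound we follow a single wave through the iteration. The following estimate controls the nonlinear terms.

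\begin{lemma}\label{lem:remainder}
Let $j\ge1$ and $0\le e\le1-b$. Suppose that $\|\pi^{(i)}\|\le e\,\omega^{i-1}$ and $\|\phi^{(i)}\|\le A\omega^i$ for $1\le i\le j$. Then
\[
\|(\phi\circ g^\pi)^{(j)}-\rho^j\,\phi^{(j)}\circ g^\pi\|\le2j^je\,A\omega^j .
\]
\end{lemma}

\begin{proof}
Write $g=g^\pi$. Fa\`a di Bruno's formula expresses $(\phi\circ g)^{(j)}$ as a sum over at most $j^j$ partitions of $\{1,\dots,j\}$. A partition with block sizes $i_1,\dots,i_\ell$ contributes $(\phi^{(\ell)}\circ g)\,g^{(i_1)}\cdots g^{(i_\ell)}$. If some block has size at least two, this is at most $eA\omega^j$ in absolute value. For the partition into singletons, use $|(g')^j-\rho^j|\le je$.
\end{proof}

\begin{proposition}\label{prop:wave}
For each $M\ge8$ there is a constant $C_*=C_*(b,M)$ with the following property. Take any positive stepsizes, $d>0$, $K\ge0$, $N:=K+2$ and $G\ge C_*N^3$. Define
\begin{equation}\label{eq:params}
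\xi:=\frac{Gb^{-N}}{\gamma d\min_{k\le K}\kappa_k\tau_k},\qquad\xi_k:=b^k\xi,\qquad
\Gamma_k:=\gamma\kappa_k\tau_kd\,\xi_k,\qquad A_0:=\frac M{\xi_K\Gamma_0\cdots\Gamma_K}.
\end{equation}
If $\pi_0(s)=d+A_0\cos(\xi s)$ and $\E|w|\le1/(G\xi)$, then $\pi_1,\dots,\pi_K$ are unique and smooth,
\[
\inf_{a}\partial_a^2Q^{\pi_K}(s,a)\le1-M/4\quad\text{for every }s,
\]
and $\pi_{K+1}$ is discontinuous for every choice of minimizers.
\end{proposition}

\begin{proof}
Put $n_k=N-k$, $d_k=\tau_kd$, $v_k=\pi_k-d_k$, $A_{k+1}=\Gamma_kA_k$ and $\varepsilon=N^2/G$. All $O(\cdot)$ terms are uniform in $s$, with constants depending only on $b$ and $M$. We take $C_*$ large, so that $N\varepsilon$ is small.

Since $\Gamma_k\ge Gb^{-n_k}$, we have
\begin{equation}\label{eq:growth}
A_{k+1}\xi_{k+1}^j\ge G\,A_k\xi_k^j\qquad(k\le K,\ 0\le j\le n_k).
\end{equation}
Also $A_K\xi_K=M/\Gamma_K\le M/G$. With \eqref{eq:growth} this gives $A_k\xi_k\le MG^{1-n_k}$. As $n_k\ge2$ and $G\ge N/b$, it follows that
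\begin{equation}\label{eq:small}
(j/b)^jA_k\xi_k=O(\varepsilon)\qquad(k\le K,\ 1\le j\le n_k).
\end{equation}

\emph{Step 1: upper bounds.} Let $c_j=\prod_{i>j}(1-b^i)^{-1}$, so that $1\le c_j\le c_0<\infty$ and $c_j=(1-b^j)c_{j-1}$. Let $\alpha_t=1+t/N$. We claim that for $k\le K$ the functions $\pi_k,V_k$ lie in $C_b^\infty$ and
\begin{align}
\|v_k^{(j)}\|&\le\alpha_kc_j\,A_k\xi_k^j&&(0\le j\le n_k),\label{eq:Pk}\\
\|V_k^{(j)}\|&\le\alpha_{k+1/2}\,c_{j-1}\,d_kA_k\xi_k^j&&(1\le j\le n_k).\label{eq:Vk}
\end{align}
Bound \eqref{eq:Pk} holds for $k=0$. Assume \eqref{eq:Pk} up to $k$ and \eqref{eq:Vk} up to $k-1$. Then $\|g_k'\|\le b+O(\varepsilon)\le1$. Since $d_k\xi_k\ge\Gamma_k\ge1$, we have $A_k/d_k\le A_k\xi_k$. Leibniz's rule and \eqref{eq:small} therefore give $(v_k^2)^{(j)}=O(\varepsilon d_kA_k\xi_k^j)$. If $\phi$ satisfies the bounds in \eqref{eq:Vk}, Lemma~\ref{lem:remainder} with $\omega=\xi_k$ and $e=2c_0A_k\xi_k$ yields
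\begin{equation}\label{eq:Blin}
(\cB_k\phi)^{(j)}=d_kv_k^{(j)}+\gamma\rho^j(\cN\phi^{(j)})\circ g_k+O(\varepsilon d_kA_k\xi_k^j)\qquad(1\le j\le n_k).
\end{equation}
Now $\alpha_kc_j+b^j\alpha_{k+1/2}c_{j-1}=\alpha_{k+1/2}c_{j-1}-c_j/(2N)$, and the last term absorbs the $O(\varepsilon)$ error. So $\cB_k$ preserves these bounds, and Lemma~\ref{lem:fixed} gives \eqref{eq:Vk}.

For $t\le k$ and $0\le j\le n_k-1$, relations \eqref{eq:Vk} and \eqref{eq:growth} imply
\begin{equation}\label{eq:Ut}
\|\kappa_tU_t^{(j+1)}\|\le\alpha_{t+1/2}\,c_jA_{t+1}\xi_t^j\le\alpha_{k+1/2}\,c_j\,G^{t-k}A_{k+1}\xi_k^j .
\end{equation}
Consequently, for both methods and the same $j$,
\begin{equation}\label{eq:old}
(Y_k-\kappa_kU_k)^{(j+1)}=O(\varepsilon A_{k+1}\xi_k^j),\qquad(z_k-d_{k+1})^{(j)}=O(\varepsilon A_{k+1}\xi_{k+1}^j).
\end{equation}
The second estimate uses \eqref{eq:growth} and the fact that $z_k-d_{k+1}$ is $\theta_kv_k$ or $\tau_{k+1}v_0$.

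Suppose $k<K$. Then $\|Y_k''\|=O(A_{k+1}\xi_k)=O(\varepsilon)\le1/2$. Let $\phi-d_{k+1}$ satisfy the bounds in \eqref{eq:Pk} for $k+1$. Apply Lemma~\ref{lem:remainder} to $Y_k'$ with $\omega=\xi_k$ and $e=2c_0A_{k+1}\xi_{k+1}$. By \eqref{eq:small} and \eqref{eq:old},
\begin{equation}\label{eq:Tlin}
(\cT_k\phi-d_{k+1})^{(j)}=-\rho^j\kappa_kU_k^{(j+1)}\circ g^\phi+O(\varepsilon A_{k+1}\xi_{k+1}^j)\qquad(0\le j\le n_{k+1}).
\end{equation}
By \eqref{eq:Ut}, the right side is at most $(\alpha_{k+1/2}c_j+O(\varepsilon))A_{k+1}\xi_{k+1}^j$ in absolute value. Hence $\cT_k$ preserves the bounds, and \eqref{eq:Pk} holds for $k+1$.

\emph{Step 2: the highest derivative.} Let
\[
T_k=\frac{v_k^{(n_k)}}{A_k\xi_k^{n_k}},\qquad S_k=\frac{V_k^{(n_k)}}{d_kA_k\xi_k^{n_k}} .
\]
Evaluating \eqref{eq:Blin} and \eqref{eq:Tlin} at the fixed points gives
\begin{equation}\label{eq:ST}
S_k=T_k+\gamma\rho^{n_k}(\cN S_k)\circ g_k+O(\varepsilon),\qquad
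T_{k+1}=-(\rho/b)^{n_{k+1}}(\cN S_k)\circ g_{k+1}+O(\varepsilon).
\end{equation}
Let $\bar g_k(s)=\rho s+d_k$ and $\bar T_0=T_0$, and define bounded functions by
\[
\bar S_k=\bar T_k+\gamma\rho^{n_k}\bar S_k\circ\bar g_k,\qquad\bar T_{k+1}=-(\rho/b)^{n_{k+1}}\bar S_k\circ\bar g_{k+1}.
\]
Composition with any $\bar g_i$ multiplies frequencies by $b$. By induction,
\begin{equation}\label{eq:series}
\bar S_k(s)=\cos(\xi_ks+\varphi_{k,k})+\sum_{i>k}u_{k,i}\cos(\xi_is+\varphi_{k,i}),\qquad
1+\sum_{i>k}|u_{k,i}|\le\prod_{t\le k}(1-b^{n_t})^{-1}\le c_0 .
\end{equation}
In particular, $\bar S_k$ is $c_0\xi_k$-Lipschitz. For $i\in\{k,k+1\}$ with $i\le K$, we have $\xi_k(\E|w|+\|v_i\|)=O(\varepsilon)$. Therefore
\[
\|(\cN S_k)\circ g_i-\bar S_k\circ\bar g_i\|\le\|S_k-\bar S_k\|+O(\varepsilon).
\]
Comparing with \eqref{eq:ST}, we get
\[
(1-b^{n_k})\|S_k-\bar S_k\|\le\|T_k-\bar T_k\|+O(\varepsilon),\qquad\|T_{k+1}-\bar T_{k+1}\|\le\|S_k-\bar S_k\|+O(\varepsilon).
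\]
The product in \eqref{eq:series} is bounded, so $\|S_K-\bar S_K\|=O(N\varepsilon)$.

\emph{Step 3: the discontinuity.} The frequencies in \eqref{eq:series} are distinct and positive. Hence the mean of $\bar S_K(s)(1-\cos(\xi_Ks+\varphi_{K,K}))$ over $[-R,R]$ tends to $-1/2$ as $R\to\infty$. The second factor is nonnegative with mean one, so $\inf\bar S_K\le-1/2$.

By \eqref{eq:params}, $\kappa_KU_K''=M\cN S_K$. By \eqref{eq:old}, $Y_K''=\kappa_KU_K''+O(\varepsilon)$. Both functions thus equal $M\bar S_K+O(N\varepsilon)$, and both are below $-M/4\le-2$ at some point $x$. Since $\kappa_K\le1$, this proves the claim about $Q^{\pi_K}$.

The second-order optimality condition for \eqref{eq:common} shows that $g_{K+1}$ never takes the value $x$. The first-order condition shows that $\pi_{K+1}$ is bounded, so $g_{K+1}$ takes values on both sides of $x$. Hence $\pi_{K+1}$ is discontinuous.
\end{proof}

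We say that a method \emph{breaks down at level $M$} from $\pi_0$ if the conclusion of Proposition~\ref{prop:wave} holds for some $K$ whenever $\E|w|$ is sufficiently small. This includes the noiseless case.

\begin{theorem}\label{thm:neg}
Let $\delta>0$ and $M\ge8$.

a) For any positive stepsizes and any $r\ge1$, there is an analytic $\pi_0$ with $\|\pi_0\|_{C^r}\le\delta$ from which the method breaks down at level $M$, with $\pi_r$ discontinuous.

b) Suppose that
\begin{equation}\label{eq:regular}
\eta_k\to\eta\in[0,\infty)\qquad\text{and}\qquad\log\eta_k=o(k).
\end{equation}
If $p>p^*:=(1+\eta)/b$, there is an analytic $\pi_0$ with $\|\pi_0\|_{(p)}\le\delta$ from which the method breaks down at level $M$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:wave} with $d=\delta/2$. For a), take $K=r-1$ and let $G\to\infty$. Then $\xi\to\infty$ and $A_0$ is a constant multiple of $\xi^{-r-1}$, so the wave tends to zero in $C^r$.

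For b), take $G=C_*N^3$ and let $K\to\infty$. By \eqref{eq:regular}, $\log(\kappa_k\tau_k)=-k\log(1+\eta)+o(K)$ uniformly in $k\le K$. It follows that
\[
\log\xi=K\log p^*+o(K),\qquad\log\Gamma_k=(K-k)\log p^*+o(K),\qquad\log A_0=-\tfrac12K^2\log p^*+o(K^2).
\]
Maximizing $n\log\xi-\frac12n^2\log p$ over $n$ gives
\[
\log\|A_0\cos(\xi\,\cdot)\|_{(p)}\le\log A_0+\frac{\log^2\xi}{2\log p}
=\frac{K^2\log p^*}2\Big(\frac{\log p^*}{\log p}-1\Big)+o(K^2).
\]
This tends to $-\infty$ because $p>p^*>1$.
\end{proof}

The two theorems meet at the same value of $p$.

\begin{corollary}\label{cor:threshold}
Under \eqref{eq:regular}, the conclusion of Theorem~\ref{thm:pos} holds for every $p\in(1,p^*)$ and fails for every $p>p^*$.
\end{corollary}

\begin{proof}
It remains to verify \eqref{eq:sub} for $p<p^*$. If $\eta>0$, take $\vartheta$ slightly larger than $1/(1+\eta)$. If $\eta=0$, take $\vartheta=1$ and use $\eta_k\tau_k=(1+\eta_k)(\tau_k-\tau_{k+1})$.
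\end{proof}

For four schedules that appear in~\cite{JuLan}, the critical values are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&PMD, $\eta_k=\eta$&PMD, $\eta_k\propto\frac1{k+1}$&PDA, $\beta_k=\gamma^{-k}$&PDA, $\beta_k=k+1$\\
\midrule
$p^*$&$(1+\eta)/|\rho|$&$1/|\rho|$&$1/(\gamma|\rho|)$&$1/|\rho|$\\
\bottomrule
\end{tabular}
\end{center}
Three consequences are worth recording. First, reducing a constant stepsize lowers $p^*$, so it does not remove the obstruction. Second, for PMD with $\eta_k=\gamma^{-k}$, condition \eqref{eq:sub} holds for every $p$, but Theorem~\ref{thm:neg}a) still applies. Third, $M$ is arbitrary, so no modulus of weak convexity holds along the iterates uniformly over a $C^r$ neighborhood of $\pi^*$. None of this contradicts the convergence theorems in~\cite{JuLan}, which assume such a modulus.

\section{Failure of Local Convergence}\label{sec:planar}
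We now identify $\R^2$ with $\C$ and consider the deterministic regulator
\[
\mathcal S=\mathcal A=\C,\qquad s'=a,\qquad\text{cost }\tfrac12|a|^2 .
\]
Again $\pi^*=0$. Its stationary distribution is the point mass at $0$, so the optimality gap used in~\cite{JuLan} is $V^\pi(0)$. The PMD update is
\begin{equation}\label{eq:planar}
\pi_{k+1}(s)\in\argmin_a\big\{\tfrac12|a-\theta_k\pi_k(s)|^2+\gamma\kappa_kV_k(a)\big\},
\end{equation}
and we select the lexicographically smallest minimizer. Throughout this section,
\begin{equation}\label{eq:steps}
1\ge\eta_0\ge\eta_1\ge\cdots>0,\qquad\eta_0<\frac\gamma{1-\gamma},\qquad\sum_k\eta_k=\infty .
\end{equation}

Two elementary facts will be used. First, $Q^{\pi_k}(s,\pi_{k+1}(s))\le V_k(s)$, and policy improvement gives
\begin{equation}\label{eq:mono}
V_{k+1}(s)\le Q^{\pi_k}(s,\pi_{k+1}(s))\le V_k(s).
\end{equation}
Second, the rescaling $\pi\mapsto d\,\pi(\cdot/d)$ commutes with \eqref{eq:planar} and multiplies values by $d^2$. For $0<d\le1$, the rescaled policy has $C^r$ norm at most $d+d^{1-r}\|\pi-1\|_{C^r}$. It therefore suffices to construct initial policies arbitrarily $C^r$-close to the constant $1$.

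\subsection{Creating a Jump}
Fix $r\ge1$. Since $\tau_k\to0$, we can choose $r'>r$ with $8\sqrt H\tau_{r'}<\tau_r$. Choose $\varrho\le\tau_{r'}/4$ such that the closed discs $D_k$ with center $\tau_k$ and radius $2\varrho$, $k\le r'$, are disjoint. Define $e_0=\delta$ and $e_{k+1}=e_k+2\sqrt{He_k}$, and let $\delta>0$ be small enough that $e_{r'}<\varrho$. Put $J=[1-\delta,1+\delta]$.

Call an action \emph{competitive} at step $k$ if, for some $s$, its objective value in \eqref{eq:planar} is at most that of $\theta_k\pi_k(s)$.

\begin{lemma}\label{lem:confine}
Suppose that $\pi_0$ takes values in $J$ and that $\pi_1,\dots,\pi_k$ exist. Every competitive action $a$ at step $k$ satisfies $|a-\tau_{k+1}|\le e_{k+1}$ if $k<r'$, and $|a|\le4\sqrt H\tau_{r'}$ if $k\ge r'$. In particular, for $K\le\min\{k,r\}$, these actions lie in a compact set disjoint from $D_0\cup\dots\cup D_K$.
\end{lemma}

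\begin{proof}
A competitive action satisfies $|a-\theta_k\pi_k(s)|^2\le2(\sup V_k-\inf V_k)$. If $\|\pi_k-\tau_k\|\le e_k$, the right side is at most $4He_k$. This proves the first bound by induction. For $k\ge r'$, relation \eqref{eq:mono} gives $\frac12|\pi_k|^2\le V_k\le V_{r'}\le2H\tau_{r'}^2$, which proves the second. Finally, $4\sqrt H\tau_{r'}<\tau_r/2\le\tau_r-2\varrho$.
\end{proof}

\begin{proposition}\label{prop:jump}
There exist $K\in\{1,\dots,r\}$, $y_0\in[1-\delta,1+\delta)$, nondecreasing left-continuous functions $\Phi,W:J\to(0,\infty)$, and a smooth function $\Psi:\C\to J$ with the following properties, where $Z:=D_0\cup\dots\cup D_K$.

a) $\Psi=y_0$ outside $Z$, and $\|\Psi-1\|_{C^r}\le C\delta$ with $C$ independent of $\delta$.

b) If $\pi_0:\C\to J$ is continuous and equals $\Psi$ on $Z$, then $\pi_1,\dots,\pi_K$ exist, $\pi_K=\Phi\circ\pi_0$ and $V_K=W\circ\pi_0$.

c) $\Delta:=W(y_0+)-W(y_0)\ge\frac12\big(\Phi(y_0+)^2-\Phi(y_0)^2\big)>0$.
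\end{proposition}

\begin{proof}
\emph{Step 1: a scalar recursion.} Let $I_k=[\tau_k-\varrho,\tau_k+\varrho]$. Let $\psi:I_0\cup\dots\cup I_r\to J$ be continuous and increasing on each interval. Starting from $\Phi_0(y)=y$, define bounded functions on $J$ by
\begin{equation}\label{eq:scalar}
W_k=\tfrac12\Phi_k^2+\gamma W_k\circ\psi\circ\Phi_k,\qquad\Phi_{k+1}=P_k(\theta_k\Phi_k),
\end{equation}
where $P_k(z)$ is the smallest minimizer of $\frac12(a-z)^2+\gamma\kappa_kW_k(\psi(a))$ over $a\in I_{k+1}$.

These functions are well defined, nondecreasing and left-continuous. Indeed, if $\Phi_k$ has these properties, so does $W_k$, being a uniformly convergent series of such functions. Then $W_k\circ\psi$ is lower semicontinuous, and minimizers exist. Adding the optimality inequalities for two centers shows that minimizers are nondecreasing in $z$. A limit of minimizers is a minimizer for the limiting center, so the smallest one is left-continuous.

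As $\|\psi-1\|\to0$, we have $\Phi_k(y)\to\tau_ky$ uniformly on $J$ for each $k\le r$. To see this, note that if it holds for $k$, the oscillation of $W_k\circ\psi$ tends to zero. Then $P_k(z)-z\to0$ uniformly on $I_{k+1}$.

\emph{Step 2: the choice of $\psi$.} For small $\sigma>0$, let $\bar x_0=\phi_0=1$. Define $\bar\Phi_k(1+h)=\bar x_k+\phi_kh$, and let $\bar W_k$ be the quadratic polynomial solving
\[
\bar W_k(1+h)=\tfrac12\bar\Phi_k(1+h)^2+\gamma\bar W_k(1+\sigma\phi_kh).
\]
Its derivatives at $1$ are $\bar W_k'=\bar x_k\phi_k/(1-\gamma\sigma\phi_k)$ and $\bar W_k''=\phi_k^2/(1-\gamma\sigma^2\phi_k^2)$. Set
\[
\bar x_{k+1}=\theta_k\bar x_k-\gamma\kappa_k\sigma\bar W_k',\qquad\phi_{k+1}=\frac{\theta_k\phi_k}{1+\gamma\kappa_k\sigma^2\bar W_k''}.
\]
Both $\bar x_k$ and $\phi_k$ tend to $\tau_k$ as $\sigma\to0$. Let $\psi(a)=1+\sigma(a-\bar x_k)$ on $D_k\cap\R$. On $D_0\cap\R$, add the term
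\[
T\,(a-1)^{r+1}\chi\big((a-1)/\ell\big),
\]
where $\chi$ is a smooth compactly supported function equal to $1$ near $0$. For fixed $T$, this term tends to zero in $C^r$ as $\ell\to0$.

We choose $\sigma$ first, then $T$ as described below, and $\ell$ last. For small $\sigma$ and $\ell$, the function $\psi$ is increasing on each interval, $\|\psi-1\|_{C^r}\le\delta$, and by Step 1,
\begin{equation}\label{eq:straddle}
\Phi_k(1-\delta)<\bar x_k<\Phi_k(1+\delta)\qquad(k\le r).
\end{equation}

\emph{Step 3: some $\Phi_K$ is discontinuous.} Suppose that $\Phi_1,\dots,\Phi_r$ are all continuous. We claim that for $k\le r-1$ and $m=r+1-k$, the functions $\Phi_k,W_k$ are smooth near $1$ and
\begin{equation}\label{eq:jets}
(\Phi_k-\bar\Phi_k)(1+h)=O(h^m),\qquad(W_k-\bar W_k)(1+h)=u_kT\,h^m+O(h^{m+1}),
\end{equation}
where $u_k\ne0$ does not depend on $T$ or $\ell$.

Smoothness of $W_k$ follows from that of $\Phi_k$ as in Lemma~\ref{lem:fixed}a), because $\psi\circ\Phi_k$ fixes $1$ with derivative $\sigma\phi_k\in(0,1)$. For $k=0$, comparing Taylor coefficients in \eqref{eq:scalar} gives \eqref{eq:jets} with $u_0=\gamma\bar W_0'/(1-\gamma\sigma^{r+1})$.

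Assume \eqref{eq:jets} with $m\ge3$. By \eqref{eq:straddle} and continuity, every $a$ near $\bar x_{k+1}$ is a value of $P_k$. Its center is determined by the first-order condition. Hence $P_k(F(a))=a$, where
\[
F(a):=a+\gamma\kappa_k\sigma\,W_k'\big(1+\sigma(a-\bar x_{k+1})\big).
\]
We have $F(\bar x_{k+1})=\theta_k\bar x_k$ and $F'(\bar x_{k+1})=1+\gamma\kappa_k\sigma^2\bar W_k''>0$. Thus $\Phi_{k+1}=F^{-1}(\theta_k\Phi_k)$ is smooth near $1$, and
\[
(\Phi_{k+1}-\bar\Phi_{k+1})(1+h)=\tilde u_kT\,h^{m-1}+O(h^m),\qquad
\tilde u_k=-\frac{\gamma\kappa_km\,\sigma^m\phi_{k+1}^{m-1}}{1+\gamma\kappa_k\sigma^2\bar W_k''}\,u_k .
\]
Substituting into \eqref{eq:scalar} gives \eqref{eq:jets} for $k+1$, with
\[
u_{k+1}=\frac{\bar x_{k+1}+\gamma\sigma\bar W_{k+1}'}{1-\gamma(\sigma\phi_{k+1})^{m-1}}\,\tilde u_k\ne0 .
\]
For $k=r-1$ we obtain $W_{r-1}''(1)=\bar W_{r-1}''+2u_{r-1}T$. We choose $T$ so that this quantity is below $-1/(\gamma\kappa_{r-1}\sigma^2)$. Then $\bar x_r$ violates the second-order condition and is not a value of $\Phi_r$. This contradicts \eqref{eq:straddle} and the continuity of $\Phi_r$.

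\emph{Step 4: return to the plane.} Let $\Phi=\Phi_K$ jump at $y_0$, and let $W=W_K$. Part c) follows from \eqref{eq:scalar}, since $W_K\circ\psi\circ\Phi_K$ is nondecreasing. Let $\chi_k:\C\to[0,1]$ be smooth, supported in $D_k$, and equal to $1$ on $|s-\tau_k|\le\varrho$. Then
\[
\Psi(s):=y_0+\sum_{k\le K}\chi_k(s)\big(\psi(\operatorname{Re}s)-y_0\big)
\]
satisfies a). For b), suppose that $\pi_k=\Phi_k\circ\pi_0$ for some $k\le K$. Then $V_k=W_k\circ\pi_0$ by \eqref{eq:scalar}. If $k<K$, Lemma~\ref{lem:confine} places all competitive actions in $|a-\tau_{k+1}|<\varrho$, where $\pi_0(a)=\psi(\operatorname{Re}a)$. The minimizers are therefore real, and $\pi_{k+1}=\Phi_{k+1}\circ\pi_0$.
\end{proof}

The jump turns an arbitrarily small change of $\pi_0$ into a change of fixed size in $V_K$. Let $E\subset\C\setminus Z$ be compact. Every compact set is the zero set of some $C_b^\infty$ function with values in $[0,1]$. Let $h_E$ be such a function for $E\cup Z$, and put
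\begin{equation}\label{eq:encode}
\pi_0=\Psi+\epsilon h_E,\qquad\Omega:=\C\setminus(E\cup Z).
\end{equation}
For small $\epsilon>0$, this policy takes values in $J$ and satisfies $\|\pi_0-1\|_{C^r}\le(C+1)\delta$. By Proposition~\ref{prop:jump},
\begin{equation}\label{eq:twolevel}
\begin{aligned}
&\pi_K=\Phi(y_0),\quad V_K=W(y_0)&&\text{on }E,\\
&\pi_K\downarrow\Phi(y_0+),\quad V_K\downarrow W(y_0)+\Delta&&\text{uniformly on }\Omega\text{ as }\epsilon\downarrow0 .
\end{aligned}
\end{equation}

\subsection{Stalling at a Suboptimal Policy}
We choose $E$ so that its points steer the two actions in \eqref{eq:twolevel} apart and then hold them in place.

\begin{theorem}\label{thm:trap}
Suppose that \eqref{eq:steps} holds. For every $r\ge1$ and $\delta'>0$ there is $\pi_0\in C_b^\infty$ with $\|\pi_0-\pi^*\|_{C^r}\le\delta'$ such that all PMD iterates exist and the optimality gap $V^{\pi_k}(0)$ equals a positive constant for all large $k$.
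\end{theorem}

\begin{proof}
By rescaling, it suffices to treat policies of the form \eqref{eq:encode} with $\delta$ arbitrarily small. Let $x_K=\Phi(y_0)$, $\zeta_K=\Phi(y_0+)$, $q=1-x_K/\zeta_K\in(0,1)$ and $\iota=\gamma q/8$. By \eqref{eq:steps}, $\kappa_0<\gamma$. Choose $\Lambda>0$ with $\gamma(1-e^{-2\Lambda})>\kappa_0$, and let $\omega=\Lambda+i\pi/2$. Since $\sum_k\kappa_k=\infty$, there are positive numbers $t_K,\dots,t_{K'-1}$ with sum one and
\[
|\omega|t_K=\iota\kappa_{K+1},\qquad|\omega|t_k\le\iota\,t_K\kappa_{k+1}\quad(K<k<K').
\]
For $K\le k<K'$, define
\[
x_{k+1}=\theta_kx_k,\qquad\zeta_{k+1}=\theta_k\zeta_ke^{\omega t_k},
\]
and keep both sequences constant from $K'$ on. Up to $K'$, both $x_k$ and $|\zeta_k|$ decrease strictly and $|\zeta_k|/x_k$ increases. The point $\zeta_{K'}$ is purely imaginary, with $|\zeta_{K'}|\ge e^\Lambda x_{K'}$.

Let $E=\{x_k,\zeta_k:K<k\le K'\}$. By Lemma~\ref{lem:confine} and Proposition~\ref{prop:jump}b), $\theta_K\zeta_K\le\tau_{K+1}+\varrho$. We decrease $\iota$ if necessary so that $|\zeta_{K+1}|\le\tau_{K+1}+2\varrho$, which makes $E$ disjoint from $Z$. Define
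\[
R_k:=\sqrt{\gamma\kappa_k(|\zeta_k|^2-x_k^2)}\ \ge\ \sqrt{\gamma q\kappa_k}\,|\zeta_k|\ \ge\ 8\iota\kappa_k|\zeta_k| .
\]

\emph{Claim.} For every $k\ge K$, the unique nearest points of $E$ to $\theta_kx_k$ and $\theta_k\zeta_k$ are $x_{k+1}$ and $\zeta_{k+1}$, and both distances are less than $R_k$.

First let $k<K'$. The claim for $x_k$ is clear, since the distance is zero. Write $z=\theta_k\zeta_k$. Then
\[
|\zeta_{k+1}-z|\le2|\omega|t_k|z|\le2\iota\kappa_{k+1}|z|<R_k .
\]
All other points of $E$ are farther from $z$:
\begin{itemize}
\item The points $\zeta_j$ with $j\le k$ are at distance at least $\kappa_k|\zeta_k|$.
\item The points $\zeta_j$ with $k+2\le j\le K'$ have modulus at most $(1-\kappa_{k+1})e^{2\iota\kappa_{k+1}}|z|\le(1-\kappa_{k+1}/2)|z|$.
\item If $k=K$, the points $x_j$ are at distance at least $q|z|$. If $k>K$, they are at distance at least $|z|\sin(\pi t_K/2)\ge t_K|z|>2|\omega|t_k|z|$.
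\end{itemize}
Now let $k\ge K'$. The two distances in the claim are $\kappa_kx_k<\kappa_k|\zeta_k|$, and $R_k^2\ge\gamma\kappa_k(1-e^{-2\Lambda})|\zeta_k|^2>\kappa_k^2|\zeta_k|^2$. Every other point of $E$ has modulus larger than $x_k$, so $x_k$ is nearest to $\theta_kx_k$. Every other $\zeta_j$ has modulus larger than $|\zeta_k|$. The real points of $E$ are at distance more than $\theta_k|\zeta_k|\ge\kappa_k|\zeta_k|$ from $\theta_k\zeta_k$, because $\eta_k\le1$. This proves the claim.

We now show that, for small $\epsilon$ and all $k>K$,
\begin{equation}\label{eq:tracks}
\pi_k=x_k\ \text{ on }E,\qquad\pi_k=\zeta_k\ \text{ on }\Omega .
\end{equation}
If \eqref{eq:tracks} holds for $k$, then $V_k=\frac12Hx_k^2$ on $E$ and $V_k=\frac12|\zeta_k|^2+\frac12\gamma Hx_k^2$ on $\Omega$. Thus $\gamma\kappa_kV_k$ is constant on $E$ and larger by at least $R_k^2/2$ on $\Omega$. The same holds for $k=K$ by \eqref{eq:twolevel} and Proposition~\ref{prop:jump}c). In both cases $V_k$ is lower semicontinuous outside $Z$. By Lemma~\ref{lem:confine}, every subproblem therefore has minimizers, and none lies in $Z$.

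It follows that whenever $\theta_k\pi_k(s)$ is at distance less than $R_k$ from $E$, the minimizers are its nearest points in $E$. The claim now gives \eqref{eq:tracks} for $k+1$. For $k=K$ we also use that the inequalities in the claim are strict and that $\pi_K\to\zeta_K$ uniformly on $\Omega$.

Since $0\in\Omega$, we conclude that $V_k(0)=\frac12|\zeta_{K'}|^2+\frac12\gamma Hx_{K'}^2>0$ for all $k\ge K'$.
\end{proof}

After rescaling, all competitive actions lie in the unit disc. The theorem therefore also holds with the closed unit disc as state and action space, where the cost is bounded as assumed in~\cite{JuLan}.

A restriction on the stepsize is necessary. Comparing with the action $\theta_k\pi_k(s)$ in the PMD subproblem and using \eqref{eq:mono} gives
\[
V_{k+1}(s)\le\tfrac12\theta_k|\pi_k(s)|^2+\gamma\|V_k\|\le(\theta_k+\gamma)\|V_k\| .
\]
So PMD with a constant stepsize $\eta>\gamma/(1-\gamma)$ converges from every bounded policy whenever its iterates exist. For $\gamma\le1/2$, the range of constant stepsizes in Theorem~\ref{thm:trap} is thus sharp, apart from its endpoint.

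\subsection{Function Approximation}
The same construction limits what can be said about policy evaluation. Here $Q^\pi(s,a)=\frac12|a|^2+\gamma V^\pi(a)$ depends only on $a$.

\begin{corollary}\label{cor:eval}
Suppose that \eqref{eq:steps} holds. For every $r\ge1$ and $\delta'>0$ there exist $K\le r$, a square $B\subset\C$, a constant $c>0$, and smooth initial policies $\pi_0^1,\pi_0^2,\dots$ with $\|\pi_0^m-\pi^*\|_{C^r}\le\delta'$, such that
\[
\liminf_{m\to\infty}\ \inf_{f\in\mathcal F}\|Q^{\pi_K^m}-f\|_{L^2(B)}\ge c
\]
for every class $\mathcal F\subset L^2(B)$ whose bounded subsets are relatively compact.
\end{corollary}

\begin{proof}
By rescaling, it again suffices to use \eqref{eq:encode}. Take a closed square $B$ disjoint from $Z$, with normalized Lebesgue measure. Divide it into $2m$ equal closed strips, and let $E$ consist of every other strip. Choosing $\epsilon$ small enough for each $m$, we obtain from \eqref{eq:twolevel} that
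\[
Q^{\pi_K^m}=\bar Q+\tfrac12\gamma\Delta\,\sigma_m+o(1)\quad\text{in }L^2(B).
\]
Here $\bar Q$ is fixed, $|\sigma_m|=1$, and $\sigma_m\to0$ weakly. Any bounded sequence in $\mathcal F$ has a subsequence converging to some $f$. Along it, the squared distance tends to $\|\bar Q-f\|_{L^2(B)}^2+\gamma^2\Delta^2/4$. Hence $c=\gamma\Delta/2$ works before rescaling.
\end{proof}

The corollary covers finite-dimensional feature spaces and balls in the reproducing kernel Hilbert space of a continuous kernel. The constant $c$ depends on neither the dimension nor the radius. So enlarging such a class does not drive its worst-case error over a $C^r$ neighborhood of $\pi^*$ to zero. In particular, the approximation guarantee in~\cite[Appendix A]{JuLan} cannot be made uniform from smoothness of the model and of the initial policy alone.

\section{Concluding Remarks}\label{sec:conclusion}
We have determined how far the curvature assumptions of~\cite{JuLan} can be replaced by a condition on the initial policy in the scalar LQR. They hold along the iterates for small initial errors in the class with weights $p^{n^2/2}$ when $p<(1+\eta)/|\rho|$. They can fail for larger $p$, and in every $C^r$ neighborhood of the optimal policy. In a planar regulator, the resulting discontinuities can prevent PMD from converging.

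Several questions remain. We have not settled the boundary case $p=p^*$ or the critical value for general matrix systems. Our stepsizes are fixed in advance, so rules that adapt to the curvature of $Q^{\pi_k}$ are not covered. Theorem~\ref{thm:trap} concerns PMD with exact global solutions of the subproblems and a specified tie-breaking rule, and it does not quantify the limiting gap. We do not claim that every breakdown in Theorem~\ref{thm:neg} prevents convergence. Finally, Nash--Moser theory suggests smoothing the critic at a decreasing scale. It would be interesting to know whether this restores local convergence under finite smoothness.

\end{document}
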